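# A branching hybrid projection method for mappings that are monotone up to a compact operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a generalized equilibrium problem, a variational inclusion and finitely many fixed point problems in a Hilbert space. The single-valued operators are assumed to be Lipschitz continuous and monotone up to a known compact operator $K$, so the solution set may be nonconvex. If a solution exists, a branching hybrid projection method approaches in norm the set of solutions nearest to the starting point. With any positive tolerance, it converges strongly to one solution that is nearest up to that tolerance. For $K\ne0$ in infinite dimensions, we give upper and lower bounds on the deterministic evaluation complexity that agree up to absolute constants in the count and in the accuracy. For $K$ of finite rank $d\ge1$, the exact order for residual $\varepsilon$ is $\varepsilon^{-(d+2)}$. If $K$ is not compact, no deterministic method converges to a solution on the whole class, even weakly.

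## 1. Introduction

Let $H$ be a real Hilbert space. For a mapping $B:H\to H$ and a maximal monotone operator $M:H\to2^H$, write $VI(H,B,M)$ for the solution set of the variational inclusion
$$0\in Bu+Mu.\tag{1.1}$$
For $A:H\to H$ and $f:H\times H\to\mathbb R$, write $\Omega$ for the set of all $z$ solving the generalized equilibrium problem
$$f(z,y)+\langle Az,y-z\rangle\ge0,\qquad\forall y\in H.\tag{1.2}$$
The bifunction $f$ is always subject to the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Given also $T_0,\dots,T_{N-1}:H\to H$, with fixed point sets $F(T_i)$, we seek a point of
$$F=\bigcap_{i=0}^{N-1}F(T_i)\cap\Omega\cap VI(H,B,M).$$

We need two definitions.

1. $G$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if $\langle Gx-Gy,x-y\rangle\ge-\mu\|Gx-Gy\|^2+\nu\|x-y\|^2$ for all $x,y$.
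2. $T$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y$.

Liu [8] combined two forward-backward steps and a cyclic Mann step with the shrinking projection technique (see [16]). In abridged form, the result is the following.

**Theorem 1.1** ([8, Theorem 3.1]). *Let $A$ and $B$ be relaxed $(\mu_i,\nu_i)$-cocoercive and $s_i$-Lipschitz, with $i=1$ and $i=2$ respectively. Let the $T_i$ be strict pseudo-contractions and let $F\neq\emptyset$. Suppose that the two step sizes stay in compact subintervals of $\big(0,\,2(\nu_i-\mu_is_i^2)/s_i^2\big)$. Then, for suitable averaging parameters, the iterates converge strongly to $P_Fx_0$.*

The step size condition requires $\nu_i>\mu_is_i^2$. As Saeidi [13] observed for results of this type, the mappings are then strongly monotone and $F$ is a single point. Thus Theorem 1.1 covers no relaxed cocoercive mapping that fails to be monotone.

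Hybrid methods are known for monotone Lipschitz mappings [9], for Lipschitz pseudo-contractions [20], and for countable systems of monotone problems in Banach spaces [18]. They enclose $F$ in convex sets, so they cannot distinguish $F$ from its convex hull. For nonmonotone problems, one usually assumes a Minty solution [4] or a weak Minty solution [6]. For (1.1), the latter is a solution $p$ with $\langle w,x-p\rangle\ge-\varrho\|w\|^2$ for all $w\in(B+M)x$. The range $\varrho<1/L$ is treated in [1] for $L$-Lipschitz $B$. Operator-valued monotonicity moduli occur in semimonotone splitting [2, 12], under additional conditions on the moduli.

We make the following assumption, where $L>0$ and $K:H\to H$ is a bounded linear operator with $\|K\|=1$ or $K=0$.

**(H)** Each $G\in\{A,B,I-T_0,\dots,I-T_{N-1}\}$ is $L$-Lipschitz and satisfies
$$\langle Gx-Gy,x-y\rangle\ge-L\|K(x-y)\|^2,\qquad\forall x,y\in H.\tag{1.3}$$

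**Special cases.** In each of the following, $K$ is compact (see Lemma 2.2).

1. The data of Theorem 1.1 satisfy (H) with $K=0$.
2. A Lipschitz relaxed $(\mu,\nu)$-cocoercive mapping is admissible if $\nu\ge\mu\sigma^2$, where $\sigma$ is a Lipschitz constant *up to a compact term*. In finite dimensions, every Lipschitz mapping is admissible.
3. Let $B=I-2P$, with $P\ne0$ an orthogonal projection of finite rank, and let $M$ be the normal cone of the unit ball. Then $B$ is relaxed $(2,1)$-cocoercive, and we can take $L=1$ and $K=P$. The solutions of (1.1) are $0$ and the unit vectors of $P(H)$. None is a weak Minty solution with $\varrho<1$: test $p=0$ at a small $x\in P(H)$, and $p\ne0$ at $x=-p/2$.
4. On $H_0^1(O)$, with $O$ a bounded domain, let $\langle Bu,v\rangle=\int_O(\nabla u\cdot\nabla v+g(u)v)$. By Rellich's theorem, $B$ is admissible for every Lipschitz $g:\mathbb R\to\mathbb R$.

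Theorem 3.1 gives a strongly convergent hybrid method under (H) for every known compact $K$, assuming only that $F\neq\emptyset$. No Minty solution, coercivity or good starting point is needed. Three further theorems show that it is sharp among deterministic methods. For $K\neq0$ in infinite dimensions, its evaluation count is optimal up to constants (Theorem 3.2). Compactness of $K$ is necessary (Theorem 3.3). For $K\ne0$, its two convergence statements cannot be merged into one (Theorem 3.4).

Several ingredients are borrowed. The half-spaces are of the type used in [14, 17]. Branching only in the nonconvex directions is an idea from global optimization [7, 19]. The lower bounds use resisting oracles in the manner of [10, 11].

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $H$, and $P_Fx_0$ for the *set* of points of $F$ nearest to $x_0$. If $C$ is nonempty, closed and convex, its metric projection satisfies
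$$\|z-P_Cx_0\|^2\le\|z-x_0\|^2-\|P_Cx_0-x_0\|^2,\qquad\forall z\in C.\tag{2.1}$$
A mapping $J$ is *firmly nonexpansive* if $\langle(a-Ja)-(b-Jb),Ja-Jb\rangle\ge0$ for all $a,b$.

**Lemma 2.1** ([3, 5]). *Let $\lambda>0$. The resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued, defined on $H$ and firmly nonexpansive. The same holds for*
$$S_\lambda x=\{z\in H:\ f(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0\ \ \forall y\in H\}.$$

Put $\lambda=1/(10L)$ and
$$(G_j,J_j)=(I-T_j,I)\ \ (0\le j<N),\quad(G_N,J_N)=(A,S_\lambda),\quad(G_{N+1},J_{N+1})=(B,J_{M,\lambda}).$$

**Definition 1.** The *residual* at $x$ is $\rho(x)=\max_j\|x-J_j(x-\lambda G_jx)\|$. For the least index $j$ attaining the maximum, put
$$y=J_j(x-\lambda G_jx),\qquad g=x-y-\lambda(G_jx-G_jy),$$
$$\Gamma(x)=\{z\in H:\ \langle g,x-z\rangle\ge\tfrac12\rho(x)^2\}.$$

Under (H), $\rho$ is continuous. The definitions of the resolvents give $F=\{x:\rho(x)=0\}$.

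**Lemma 2.2.** *Suppose that each $G_j$ is Lipschitz and that $\langle G_jx-G_jy,x-y\rangle\ge-\|K_j(x-y)\|^2$ for a compact linear $K_j$. Then (H) holds with a compact $K$. The hypothesis on $G_j$ holds if $I-G_j$ is a strict pseudo-contraction. It also holds if $G_j$ is relaxed $(\mu,\nu)$-cocoercive and*
$$\|G_jx-G_jy\|^2\le\sigma^2\|x-y\|^2+\|K'(x-y)\|^2,$$
*where $K'$ is compact and $\nu\ge\mu\sigma^2$.*

*Proof.* The operator $W=(\sum_jK_j^*K_j)^{1/2}$ is compact. Take $K=W/\|W\|$, or $K=0$ if $W=0$. Take $L$ larger than $\|W\|^2$ and all the Lipschitz constants.

For a $k$-strict pseudo-contraction, expanding the definition gives $\langle G_jx-G_jy,x-y\rangle\ge\frac{1-k}2\|G_jx-G_jy\|^2$. Hence $G_j$ is monotone and Lipschitz. In the last case, take $K_j=\sqrt\mu K'$. ∎

The next lemma says that $\Gamma(x)$ retains the solutions that are close to $x$ in the seminorm $\|K\cdot\|$.

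**Lemma 2.3.** *Assume (H).*

1. *If $p\in F$ and $\|K(x-p)\|\le\rho(x)$, then $p\in\Gamma(x)$.*
2. *If $z\in\Gamma(x)$, then $\rho(x)^2\le5\|x-z\|^2$.*

*Proof.* Write $\rho=\rho(x)=\|x-y\|$. Since $\lambda L=1/10$, we have $\|g\|\le\frac{11}{10}\rho$ and $\langle g,x-y\rangle\ge\frac9{10}\rho^2$. The first estimate and the Cauchy–Schwarz inequality give (2).

For (1), note that $p=J_j(p-\lambda G_jp)$. Firm nonexpansiveness yields $\langle x-y-\lambda G_jx+\lambda G_jp,y-p\rangle\ge0$. Since $\|K(y-p)\|\le2\rho$, it follows that
$$\langle g,y-p\rangle\ge\lambda\langle G_jy-G_jp,y-p\rangle\ge-\tfrac1{10}\|K(y-p)\|^2\ge-\tfrac4{10}\rho^2.$$
Adding the estimate for $\langle g,x-y\rangle$ proves (1). ∎

**Definition 2.** Let $K$ be compact. A set is *$\delta$-separated* if $\|K(x-y)\|>\delta$ for all distinct $x,y$ in it. Let $\mathcal N(\delta)<\infty$ be the largest size of a $\delta$-separated subset of $\mathbb B$.

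If $K$ has finite rank $d$, volume comparison shows that $\mathcal N(\delta)$ has order $\delta^{-d}$ as $\delta\to0$. If $K$ is compact and $\|K\|=1$, we fix a unit vector $e$ with $K^*Ke=e$. Then
$$\|Ke\|=1,\qquad|\langle e,h\rangle|=|\langle Ke,Kh\rangle|\le\|Kh\|.\tag{2.2}$$

**Lemma 2.4.** *Let $K$ be compact. There is a rooted tree of closed convex subsets of $\mathbb B$, called cells, with root $\mathbb B$ at level $0$ and with the following properties.*

1. *If $x,y$ lie in a cell of level $l$, then $\|K(x-y)\|\le2^{2-l}\|K\|$.*
2. *Every point of $\mathbb B$ lies in all the cells of some infinite branch.*
3. *Each level is finite. If $K\ne0$, the levels $0,\dots,l$ together have at most $4\mathcal N(2^{-l})$ cells.*

Different nodes count as different cells, even if they coincide as sets.

*Proof.* Let $Z_l$ be a $2^{-l}$-separated subset of $\mathbb B$ that is maximal under inclusion, with $Z_0=\{0\}$. To $c\in Z_l$ attach the cell $\{z\in\mathbb B:\|K(z-c)\|\le2^{1-l}\}$. This gives (1), and each level covers $\mathbb B$.

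For $c\in Z_{l+1}$, choose a parent $c'\in Z_l$ with $\|K(c-c')\|\le2^{-l}$. Each cell is then contained in its parent. The cells containing a given point therefore form an infinite subtree with finite levels, and König's lemma gives (2).

Now let $\|K\|=1$ and $\delta\le1$. For $x\in\mathbb B$, one of the numbers $\|K(x\pm e)\|$ is at least $1$. By convexity, some $x'\in\mathbb B$ has $\|K(x-x')\|=\delta/3$. Adding such a companion to each point of a $\delta$-separated set shows that $\mathcal N(\delta/4)\ge2\mathcal N(\delta)$. Hence
$$\sum_{i\le l}|Z_i|\le\mathcal N(2^{-l})\left(1+1+\tfrac12+\tfrac12+\cdots\right)=4\mathcal N(2^{-l}).\qquad∎$$

The last lemma is used for the lower bound. It shows that a few evaluations of an isometry cannot solve many linear equations at once.

**Lemma 2.5.** *Let $Y$ be an infinite-dimensional Hilbert space, and let $q,s>0$ satisfy $q^2+s^2=1$. Let $\{a_1,\dots,a_m,b_1,\dots,b_\kappa\}$ and $\{y_1,\dots,y_\kappa\}$ be two orthonormal systems with $\langle b_i,y_l\rangle=0$ for $l\le i$. Put $Y_0=\operatorname{span}\{y_i\}$. Then there is a linear isometry $V:Y\to Y$, with $Vy_i=b_i$ and with range orthogonal to all $a_j$, such that the vectors $\xi_j=qs(I-qV)^{-1}a_j$ satisfy*
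$$\|\xi_j\|=q,\qquad\sum_{j=1}^m\operatorname{dist}(\xi_j,Y_0)^2\ge q^2\big(m-s^2(m+2\kappa)\big).$$

*Proof.* Let $E$ be the span of all the $a_j,b_i,y_i$, so that $\dim E\le m+2\kappa$. Put $Vy_i=b_i$, and let $V$ map $Y_0^\perp$ isometrically into $E^\perp$. This is possible because the two spaces have the same Hilbert dimension. Then $V$ is an isometry with range orthogonal to each $a_j$. Hence $a_j,Va_j,V^2a_j,\dots$ are orthonormal, and the Neumann series gives $\|\xi_j\|=q$.

Define $X:E\to E$ by $X=\sum_i\langle\cdot,y_i\rangle b_i$. Since $Xb_i\in\operatorname{span}\{b_l:l>i\}$, the operator $X$ is nilpotent. Thus $Z=(I-qX)^{-1}$ has trace $\dim E$. From $P_EV=XP_E$ we get $P_E\xi_j=qsZa_j$.

The operator $XX^*$ is the projection onto $\operatorname{span}\{b_i\}$, so $\sum_j\langle\cdot,a_j\rangle a_j\le I-q^2XX^*$ on $E$. Using $qZX=Z-I$, we obtain
$$\sum_j\|Za_j\|^2\le\operatorname{tr}\big(ZZ^*-(Z-I)(Z^*-I)\big)=\operatorname{tr}(Z+Z^*-I)=\dim E.$$
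Finally, $\operatorname{dist}(\xi_j,Y_0)^2\ge q^2-\|P_E\xi_j\|^2$ because $Y_0\subset E$. Summing over $j$ completes the proof. ∎

## 3. Main results

Let $K$ be compact, and fix a tree as in Lemma 2.4. Write $Q'\preceq Q$ if $Q'$ is $Q$ or a descendant of $Q$. Let $\ell(Q,Q')$ be the largest level of a cell $Q''$ with $Q,Q'\preceq Q''$.

Choose $x_0\in H$, a radius $R_0>0$ and a tolerance $\eta\ge0$. The method runs in *rounds*, the first of which has radius $R=R_0$. In a round of radius $R$, put $D=x_0+R\mathbb B$, and put $\delta(Q)=2^{2-l}R\|K\|$ for a cell $Q$ of level $l$.

A round maintains a finite list $\mathcal L_n$ of pairs $(Q,C)$, where $Q$ is a cell and $C\subset x_0+RQ$ is closed and convex. It starts from the single pair $(Q_0,C_0)=(\mathbb B,D)$. Iteration $n=0,1,\dots$ is
$$
\left\{
\begin{aligned}
&x_n=P_{C_n}x_0;\\
&\textit{cut: }\text{if }\rho(x_n)\ge\delta(Q_n),\text{ replace }(Q_n,C_n)\text{ by }(Q_n,\,C_n\cap\Gamma(x_n));\\
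&\textit{split: }\text{otherwise, replace it by the pairs }(Q,\,C_n\cap(x_0+RQ)),\ Q\text{ a child of }Q_n;\\
&\text{delete the pairs with }C=\emptyset\text{ to obtain }\mathcal L_{n+1};\\
&\text{choose }(Q_{n+1},C_{n+1})\in\mathcal L_{n+1}\text{ minimizing }\operatorname{dist}(x_0,C)+\eta\,2^{-\ell(Q,Q_n)}.
\end{aligned}
\right.\tag{$*$}
$$
If the list becomes empty, a new round begins with radius $2R$.

All projections are onto convex sets, and each iteration evaluates the mappings $G_j$ at no more than two points. If $K=0$, no split occurs and each round is an ordinary shrinking projection method. In the proof we first show that no solution in $D$ is ever lost. We then prove convergence along each line of descent, and use the selection rule to control the whole sequence.

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $M$ be maximal monotone, and let $f$ satisfy (A1)–(A4). Assume (H) with $K$ compact, assume $F\ne\emptyset$, and put $\Delta=\operatorname{dist}(x_0,F)$. After finitely many finite rounds, the method enters an infinite round, whose radius satisfies $R\le\max\{R_0,2\Delta\}$. Let $\{x_n\}$ be the iterates of that round.*

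*(i) If $\eta=0$, every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $P_Fx_0$. In particular, $\operatorname{dist}(x_n,P_Fx_0)\to0$, and $\{x_n\}$ converges strongly to the nearest solution whenever that solution is unique.*

*(ii) If $\eta>0$, then $\{x_n\}$ converges strongly to some $w\in F$ with $\|w-x_0\|\le\Delta+\eta$.*

*(iii) For $\eta\ge0$ and $0<\varepsilon\le R_0$, the number of iterations, over all rounds, that precede the first iterate with $\rho\le\varepsilon$ is at most*
$$32\,(R/\varepsilon)^2\,\mathcal N\big(\varepsilon/(8R)\big).$$

*Proof.* Within a round, call iteration $m$ a *successor* of iteration $n$ if the pair $(Q_m,C_m)$ was created at iteration $n$. The iterations thus form a finitely branching tree with root $0$. We call an infinite branch of this tree a *chain*.

The iterations that use a given cell follow one another as successors, and all but possibly the last are cuts. Proper descendants of a cell appear in the list only after that cell has been split.

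If $m$ descends from $n$, then $C_m\subset C_n$, so (2.1) gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.\tag{3.1}$$
If moreover $n$ is a cut, then $x_m\in\Gamma(x_n)$, and Lemma 2.3(2) gives
$$\rho(x_n)^2\le5\|x_m-x_n\|^2.\tag{3.2}$$

**Step 1. If $F\cap D\neq\emptyset$, the round is infinite and $\|x_n-x_0\|\le\Delta+\eta$.**

Let $p\in F\cap D$, and fix an infinite branch of cells containing $(p-x_0)/R$. We claim that every list contains a pair $(Q,C)$ with $Q$ on this branch and $p\in C$.

This holds initially. If that pair is split, the next cell of the branch provides a new one. If it is cut at iteration $n$, then $x_n,p\in x_0+RQ_n$, so
$$\|K(x_n-p)\|\le\delta(Q_n)\le\rho(x_n).$$
Hence $p\in\Gamma(x_n)$ by Lemma 2.3(1), which proves the claim.

The list is therefore never empty, and the selection rule gives $\|x_n-x_0\|\le\|p-x_0\|+\eta$. The infimum of $\|p-x_0\|$ over $F\cap D$ is $\Delta$.

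**Step 2. Along every chain $\{n_k\}$, the iterates converge strongly to a point of $F\cap\bigcap_kC_{n_k}$.**

The numbers $\|x_{n_k}-x_0\|$ are nondecreasing and at most $R$. By (3.1), $\{x_{n_k}\}$ is a Cauchy sequence. Its limit $w$ lies in each of the nested closed sets $C_{n_k}$.

If $n_k$ is a cut, then $\rho(x_{n_k})\le\sqrt5\,\|x_{n_{k+1}}-x_{n_k}\|$ by (3.2). If $n_k$ is the $i$th split of the chain, its cell has level $i-1$, so $\rho(x_{n_k})<2^{3-i}R$. Thus $\rho(x_{n_k})\to0$, and $w\in F$ by continuity.

**Step 3. The method reaches an infinite round.**

An infinite round contains a chain by König's lemma, so $F\cap D\ne\emptyset$ by Step 2. Together with Step 1, this shows that a round ends exactly when $F\cap D=\emptyset$. Since $F\neq\emptyset$, some round is infinite. If its radius $R$ exceeds $R_0$, the preceding ball misses $F$, so $R/2\le\Delta$.

**Step 4. Proof of (i).**

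Let $\mathcal J$ be an infinite set of iterations. By finite branching and the pigeonhole principle, there is a chain $\{n_k\}$ such that each $n_k$ has infinitely many descendants in $\mathcal J$. By Steps 1 and 2, its limit $w$ belongs to $P_Fx_0$.

Choose increasing indices $m_k\in\mathcal J$ with $m_k$ descending from $n_k$. By (3.1) and Step 1,
$$\|x_{m_k}-x_{n_k}\|^2\le\Delta^2-\|x_{n_k}-x_0\|^2\to0.$$
Hence $x_{m_k}\to w$.

**Step 5. Proof of (ii).**

Call a cell $Q$ *stable* if $Q_n\preceq Q$ for all large $n$. The root is stable. We first show that a stable cell $Q$ that is split has a stable child.

Let $l$ be the level of $Q$. For a child $P$ of $Q$, and for $n$ after the split, put
$$\beta_n(P)=\min\{\operatorname{dist}(x_0,C):(Q',C)\in\mathcal L_n,\ Q'\preceq P\},$$
with $\min\emptyset=\infty$. This quantity is nondecreasing in $n$. If $Q_n\preceq P$ infinitely often, it has a limit $\beta(P)\le R$. For large $n$, only such children are visited.

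Suppose that $n$ is large, $Q_n\preceq P$, and $Q_{n+1}\preceq P'$ for a different child $P'$. The selected pair has penalty $\eta2^{-l}$, whereas each pair under $P$ has penalty at most $\eta2^{-l-1}$. Therefore
$$\beta_{n+1}(P')\le\beta_{n+1}(P)-\eta2^{-l-1}.$$
For large $n$ this forces $\beta(P')<\beta(P)$. There are finitely many children, so only finitely many such changes occur. Thus one child is stable.

If some stable cell is never split, all late iterations use that cell. They form the tail of a chain, and Step 2 gives convergence.

Otherwise there is an infinite branch of stable cells $Q^0,Q^1,\dots$, split at iterations $t_0<t_1<\cdots$. The iterations using these cells form a chain. Let $w\in F$ be its limit, and fix $l$.

For $n>t_l$, the list $\mathcal L_n$ contains the pair used at the first iteration of this chain with index at least $n$. The set of this pair contains $w$, and its cell is $\preceq Q^l$. For large $n$ we also have $Q_{n-1}\preceq Q^l$. The selection rule then gives
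$$\|x_n-x_0\|\le\|w-x_0\|+\eta2^{-l}.$$
Since $Q^{l+1}$ is stable, all late iterations descend from $t_l$. By (3.1),
$$\limsup_{n\to\infty}\|x_n-x_{t_l}\|^2\le\big(\|w-x_0\|+\eta2^{-l}\big)^2-\|x_{t_l}-x_0\|^2.$$
As $l\to\infty$, we have $x_{t_l}\to w$ and the right side tends to $0$. Hence $x_n\to w$.

In both cases, Step 1 shows that the limit is within distance $\Delta+\eta$ of $x_0$.

**Step 6. Proof of (iii).**

Consider an initial segment of a round of radius $R'$ in which all residuals exceed $\varepsilon$. A cell of level $l\ge1$ is used only after its parent has been split, which requires $\varepsilon<2^{3-l}R'$. By Lemma 2.4(3), at most $4\mathcal N(\varepsilon/(8R'))$ cells are used. If $K=0$, only the root is used.

By (3.1) and (3.2), the squared distance from $x_0$ increases by at least $\varepsilon^2/5$ between consecutive uses of one cell. So each cell is used at most $1+5(R'/\varepsilon)^2\le6(R'/\varepsilon)^2$ times.

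The segment therefore has length at most $24(R'/\varepsilon)^2\mathcal N(\varepsilon/(8R))$. Summing over $R'=R,R/2,\dots,R_0$ gives (iii). ∎

We turn to sharpness. A *deterministic method* knows $K$, $L$, $f$, $M$, $x_0$ and a radius $R$. It chooses query points $z_1,z_2,\dots$, each depending on the earlier answers, and receives the values $G_jz_n$ for all $j$. After $n$ answers it produces an output $x_n$. Its computations are otherwise unrestricted. A problem is *admissible* if it satisfies (H) and $F\cap(x_0+R\mathbb B)\neq\emptyset$.

In the next three proofs we take $f=0$, $A=0$, $M=0$ and $T_i=I$. Then $F=B^{-1}(0)$ and $\rho(x)=\|Bx\|/(10L)$. By translation and scaling, we may assume $x_0=0$ and $L=1$, and give $R$ any convenient value.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $K$ be compact with $\|K\|=1$, and let $0<\varepsilon\le R/256$. For every deterministic method there is an admissible problem such that $\rho(z_t)>\varepsilon$ for all*
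$$t\le2^{-17}\,(R/\varepsilon)^2\,\mathcal N(256\,\varepsilon/R).$$

*Proof.* Take $R=1$ and put
$$\delta=64\varepsilon,\quad s=2\delta\le\tfrac12,\quad q=\sqrt{1-s^2},\quad m=\mathcal N(4\delta),\quad n=\lfloor m/(8s^2)\rfloor.$$
We must defeat the first $n$ queries. We build $m$ linear equations, one of which hides a zero of $B$.

**Step 1. A family of mappings.**

Choose a $2\delta$-separated set $\{u_1,\dots,u_m\}\subset\frac12\mathbb B$. By the spectral theorem, there are finite-dimensional subspaces $H_1\ni e$, spanned by eigenvectors of $K^*K$, with $\|K(I-P_{H_1})\|$ arbitrarily small. After projecting the $u_j$, we may assume that they lie in such a subspace. Note that $\|KP_{H_1}h\|\le\|Kh\|$.

Write $H_1^\perp=W\oplus Y$ orthogonally, where $W$ has an orthonormal basis $w_1,\dots,w_m$. Choose orthonormal vectors $a_1,\dots,a_m\in Y$. For $u\in H_1$, set
$$\psi(u)=\sum_{j=1}^m\max\{0,\ \delta-\|K(u-u_j)\|\}\,w_j.$$
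At most one term is nonzero, and
$$\|\psi(u)-\psi(u')\|\le\|K(u-u')\|.$$
This is immediate unless different indices $i,j$ are active at $u,u'$. In that case the left side is at most $2\delta-\|K(u-u_i)\|-\|K(u'-u_j)\|$, and separation gives the claim.

Let $V:Y\to Y$ be a linear isometry with range orthogonal to all $a_j$, and let $k\in\{1,\dots,m\}$. Both will be chosen in Step 3. Define a linear isometry $U$ of $W\oplus Y$ by
$$Uw_j=qw_j+sa_j,\qquad U|_Y=V.$$
This is modelled on the classical isometric dilation of $qI$ [15]. Put $\xi_k=qs(I-qV)^{-1}a_k$ and $v_k=\frac12(w_k+\xi_k)$. For $x=u+v\in H_1\oplus H_1^\perp$, define
$$\varphi(x)=\min\{\delta/2,\ \|K(u-u_k)\|+s\|v-v_k\|\},$$
$$Bx=\tfrac13\big(\varphi(x)e+v-qUv-s\psi(u)\big).\tag{3.3}$$

**Step 2. Each such problem is admissible.**

For $x=u+v$ and $x'=u'+v'$, put $\alpha=\|K(u-u')\|$ and $\gamma=s\|v-v'\|$. Then $\alpha\le\|K(x-x')\|$ and $|\varphi(x)-\varphi(x')|\le\alpha+\gamma$. Using (2.2) and $1-q\ge s^2/2$, we obtain
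$$3\langle Bx-Bx',x-x'\rangle\ge-(\alpha+\gamma)\alpha+\tfrac12\gamma^2-\alpha\gamma=\tfrac12(\gamma-2\alpha)^2-3\alpha^2.$$
This gives (1.3). Since $e\perp H_1^\perp$, we also have
$$9\|Bx-Bx'\|^2\le\big((1+s)^2+(2+s)^2\big)\|x-x'\|^2\le9\|x-x'\|^2.$$
Thus (H) holds.

Next, $(I-qU)v_k=\frac12s^2w_k=s\psi(u_k)$, so $B(u_k+v_k)=0$. As in Lemma 2.5, $\|\xi_k\|=q$. Hence $\|u_k+v_k\|^2\le\frac14+\frac12<1$.

**Step 3. Answering the queries.**

We answer by formula (3.3), with $\varphi$ replaced by the constant $\delta/2$. This requires $V$ only on the $Y$-components of the queries.

Orthonormalize these components as they arrive, obtaining $y_1,y_2,\dots$. When a new $y_i$ appears, define $Vy_i=b_i$, where $b_i\in Y$ is a unit vector orthogonal to all $a_j$, to $y_1,\dots,y_i$ and to $b_1,\dots,b_{i-1}$.

After $n$ queries there are $\kappa\le n$ such vectors. Extend $V$ by Lemma 2.5. Since $s^2(1+2n/m)\le\frac12$, there is an index $k$ with
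$$\operatorname{dist}(\xi_k,Y_0)^2\ge q^2/2\ge1/4.$$
Use this $V$ and this $k$ in (3.3).

The $Y$-component of each query $z_t=u+v$ lies in $Y_0$, so $\|v-v_k\|\ge1/4$. Therefore $\varphi(z_t)=\delta/2$, and all our answers are true values of $B$. Finally,
$$\rho(z_t)=\|Bz_t\|/10\ge\delta/60>\varepsilon.\qquad∎$$

**Theorem 3.3.** *Let $\|K\|=1$, and suppose that $K$ is not compact. For every deterministic method there is an admissible problem with exactly one solution $p$ such that the outputs do not converge weakly to $p$.*

*Proof.* Take $R=2$. By the spectral theorem, there are $\sigma\in(0,1]$ and an orthogonal projection $P$ of infinite rank with $\|Kh\|\ge\sigma\|Ph\|$. Let $e_0,e_1,\dots$ be orthonormal in $P(H)$.

For a family $\mathcal P$ of pairs $(c,r)\in P(H)\times(0,\infty)$, set
$$\varphi(u)=\inf_{(c,r)\in\mathcal P}\max\{r,2\|u-c\|\},\qquad Bx=\tfrac{\sigma^2}2\big(\varphi(Px)e_0+(I-P)x\big).$$
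The function $\varphi$ is $2$-Lipschitz. Hence $B$ is $1$-Lipschitz and
$$\langle Bx-By,x-y\rangle\ge-\sigma^2\|P(x-y)\|^2,$$
so (H) holds. The zeros of $B$ are the zeros of $\varphi$ in $P(H)$.

Our family consists of *strings* numbered $k=0,1,\dots$. Initially, string $k$ is the single pair $(e_k,1/8)$. To *prolong* a string with last pair $(c,r)$ means to append a pair $(c+re_j,r/2)$.

The centres of string $k$ stay within distance $1/4$ of $e_k$. Centres of different strings are therefore at least $\sqrt2-\frac12$ apart. Now $\varphi(u)=0$ means that there are pairs with $r\to0$ and $c\to u$. Consequently, the zeros of $\varphi$ are exactly the limits of the centres of the infinite strings.

For fixed $u$, as $j\to\infty$,
$$2\|u-c-re_j\|\to2\sqrt{\|u-c\|^2+r^2}>\max\{r,2\|u-c\|\}\ge\varphi(u).$$
Taking $j$ large, we can thus prolong a string without changing $\varphi$ at the projections of the queries made so far. We always do so.

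We proceed in stages $k=1,2,\dots$. At the start of stage $k$, prolong string $0$ once. Then repeatedly answer the next query with the current $B$ and prolong string $k$. End the stage as soon as the new output satisfies $\langle x_n,e_0\rangle<1/2$. The union of all the families so obtained defines a mapping $B$ consistent with every answer.

If some stage $k$ never ends, string $k$ is the only infinite string. Its limit $p$ satisfies $\langle p,e_0\rangle\le1/4$, whereas $\langle x_n,e_0\rangle\ge1/2$ for all large $n$.

If every stage ends, string $0$ is the only infinite string. Its limit $p$ satisfies $\langle p,e_0\rangle\ge3/4$, whereas $\langle x_n,e_0\rangle<1/2$ infinitely often.

In both cases $F=\{p\}$, $\|p\|\le5/4$, and $x_n$ does not converge weakly to $p$. ∎

**Theorem 3.4.** *Let $K$ be compact with $\|K\|=1$. For every deterministic method there is an admissible problem for which the outputs do not converge weakly to a point of $P_Fx_0$.*

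*Proof.* Take $R=2$. For a compact interval $J$ of length $|J|$, put $\chi_J(t)=|J|+8\operatorname{dist}(t,J)$. Let $\varphi$ be the infimum of $\chi_J$ over a family of *marked* intervals, and put $Bx=\frac18\varphi(\langle x,e\rangle)e$. By (2.2), (H) holds.

Divide $J$ into eight equal parts, and call the second and seventh its *pieces*. If $t\notin J$, both pieces $J'$ satisfy
$$t\notin J',\qquad\chi_{J'}(t)\ge\chi_J(t).\tag{3.4}$$
If $t\in J$, at least one piece does, because one is at distance at least $|J|/4$ from $t$.

Start with $J_2=[1,2]$ and mark $\pm J_2$. In stage $k=1,2,\dots$, let $\theta=(-1)^k$. Let $J_1$ be the left piece of $J_2$, replace $J_2$ by its right piece, and mark $\theta J_1$ and $\pm J_2$. Then repeat the following.

1. Answer the next query $z$ with the current $B$.
2. Replace each of $J_1,J_2$ by a piece satisfying (3.4) for $t=|\langle z,e\rangle|$, and mark $\theta J_1$ and $\pm J_2$.
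3. End the stage if the new output satisfies $\theta\langle x_n,e\rangle>1/2$.

After each replacement, $J_1$ and $J_2$ contain none of the numbers $|\langle z,e\rangle|$ seen so far. By (3.4), new marks never change an earlier answer. The final $\varphi$ vanishes at the common point $t_2\le2$ of the intervals $J_2$, so the final problem is admissible.

If every stage ends, $\langle x_n,e\rangle$ does not converge. If some stage never ends, the zeros of $\varphi$ are $\theta t_1$ and $\pm t_2$, where $t_1\in[1,t_2)$ is the common point of the intervals $J_1$ of that stage. Then $P_Fx_0=\{\theta t_1e\}$, but $\theta\langle x_n,e\rangle\le1/2$ for all large $n$. ∎

**Remark 1.** For the data of Theorem 1.1, take $K=0$ and $\eta=0$. Theorem 3.1(i) then gives the conclusion of that theorem for the scheme $(*)$. Convergence for $K=0$ is known in substance [9, 20]; the contribution here is the case $K\ne0$. By Theorems 3.1 and 3.3, *a deterministic method converging to a solution of every admissible problem exists if and only if $K$ is compact.*

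**Remark 2.** Let $H$ be infinite-dimensional and let $K$ have finite rank $d\ge1$. Theorem 3.1(iii), with $R_0=R$, and Theorem 3.2 show that the worst-case number of evaluations needed to reach $\rho\le\varepsilon$ has exact order
$$(R/\varepsilon)^{d+2},$$
with constants depending only on $K$. For a single monotone Lipschitz equation, order $R/\varepsilon$ suffices (see [21] and [1, Table 1]). So the first nonmonotone direction raises the exponent from $1$ to $3$, and each further direction adds $1$. These bounds count evaluations only. They do not include the construction of the cells or the convex projections.

**Remark 3.** The condition $\nu_i>\mu_is_i^2$ in Theorem 1.1 cannot simply be deleted, whatever deterministic method is used. Take $B$ and $p$ from the proof of Theorem 3.3, with $K=I$. On $H\times H$, put
$$\hat B(x,y)=(Bx-y,\,x),\qquad h(x,y)=2\|y\|.$$
Both $\hat B$ and its inverse $(a,b)\mapsto(b,Bb-a)$ are $2$-Lipschitz. Hence
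$$\langle\hat Bz-\hat Bz',z-z'\rangle\ge-2\|\hat Bz-\hat Bz'\|^2\ge-6\|\hat Bz-\hat Bz'\|^2+\|z-z'\|^2,$$
so $\hat B$ is relaxed $(6,1)$-cocoercive.

Use $\hat B$ in both (1.1) and (1.2), with $M=\partial h$, $f(z,z')=h(z')-h(z)$, $N=1$ and $T_0(x,y)=(x,0)$. Then $F=\{(p,0)\}$. A query to these data is simulated by one query to $B$. A method converging on all such problems would therefore contradict Theorem 3.3.

**Remark 4.** A bound like Theorem 3.1(iii) requires knowledge of $K$, and not merely of its rank. In infinite dimensions, fix a unit vector $b$ and answer any finite number of queries by $b/2$. Then choose a unit vector $a$ orthogonal to $b$ and to these queries. The mapping $Bx=\min\{\frac12,|1-\langle x,a\rangle|\}\,b$ agrees with the answers and vanishes at $a$. It satisfies (H) with $L=1$ and with $K$ the projection onto $\operatorname{span}\{a,b\}$, yet every query had residual $1/20$.
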